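# Can Instance Encoding Do Better Than Adding Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance encoding aims to let a learner train on transformed examples from which the originals cannot be recovered. Carlini et al. proved that useful encodings can be distinguished, and left open whether they can resist reconstruction. We give a polynomial-time black-box reconstruction attack on every local encoding, cryptographic ones included, from which linear classifiers can be learned. If $n$ separately encoded examples yield error $\varepsilon$, the attack recovers an example to distance $\tilde O(n\varepsilon^2/\Delta)$ with inverse-polynomial probability. The data distribution is arbitrary, and $\Delta\ge1$ is its effective dimension. On the sphere in $\mathbb R^d$ the bound is tight up to logarithms. Preventing reconstruction to distance $\rho\geq\varepsilon$ raises the sample complexity from $\Theta(d/\varepsilon)$ to $\tilde\Theta(\rho d/\varepsilon^2)$, and adding Gaussian noise is an optimal encoding.

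## 1 Introduction

Suppose several data owners want to train a model together, with no trusted curator and no interactive protocol. Instance encoding offers a simple arrangement: each owner publishes a transformed copy of its data, and anyone may train on the result [2]. Adding noise is one such transformation, but it costs accuracy. Schemes based on mixing, masking or random networks are proposed in the hope of avoiding that cost.

Carlini et al. [1] gave two kinds of evidence against this hope. They proved general **distinguishing** attacks, and they built a **reconstruction** attack on one scheme, InstaHide. They noted that their theorems do not exclude an encoding that resists reconstruction. Later work has adopted this weaker guarantee as its goal [5, 6]. Individual schemes have been broken [3, 4], but each break leaves room for another design.

We show that, for linear classification, the accuracy of the learner is itself enough to invert the encoder. The attack never inspects the encoding. It runs the learner on it, together with simulated data, and observes how the learned classifier moves.

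### 1.1 The Problem

There are $m$ parties with $r$ examples each, so $n=mr$ in total. Instances are unit vectors in $\mathbb R^d$, labeled by a halfspace. Each party independently publishes one message, and a learner turns the messages into a classifier.

**Forms of encoding.** A message is any randomized function of the party's data. It may mix examples, use public data or public keys, and contain many encodings of each example.

**Adversary capabilities.** The adversary sees the messages. It can sample fresh instances and run the encoders and the learner. When $r>1$, it also knows the target halfspace, as it does in the distinguishing games of [1].

**Adversary objective.** The adversary must output a vector close to a training instance.

**Main question.**

> *Can some encoding prevent reconstruction at a lower cost in samples than adding noise, at least against efficient adversaries?*

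### 1.2 Results

The notation $\tilde O$ hides powers of $\log(nd/\varepsilon)$. The effective dimension $\Delta$ is at least $1$ for every distribution, and at least $d/\log_2(1/\varepsilon)$ for the sphere and the hypercube.

**Theorem 1 (informal: accuracy implies invertibility).** *Suppose a protocol learns halfspaces to error $\varepsilon$ from $n$ examples. The distribution is arbitrary, except that near-duplicates must be rare when $r>1$. Then a polynomial-time attack recovers a training instance to distance $\tilde O(rn\varepsilon^2/\Delta)$, with inverse-polynomial probability.*

Thus a protocol with small $r$ whose error is well below $\sqrt{\Delta/n}$ is not one-way. By comparison, raw examples on the sphere give error $\Theta(d/n)$ [22].

For protocols that come close to the raw rate, the attack succeeds much more often.

**Theorem 2 (informal: many parties are exposed).** *On the sphere, suppose that $r$ and the sample overhead $n\varepsilon/d$ are polylogarithmic. Then a polynomial-time attack that makes one guess per party recovers an instance to distance $\tilde O(\varepsilon)$ for an inverse-polylogarithmic fraction of the parties, in expectation.*

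Finally, noise matches Theorem 1.

**Theorem 3 (informal: noise is optimal).** *On the sphere, adding Gaussian noise prevents reconstruction to distance $\rho\ge\varepsilon$, even by unbounded adversaries, and allows learning from $\tilde O(\rho d/\varepsilon^2)$ examples.*

So for this task, with polylogarithmic $r$, the answer to the main question is no. Mixing, public data and computational hardness together save at most logarithmic factors.

### 1.3 Related Work

The closest work is [1]. Its general barrier has distinguishing advantage $\Omega(1/n)$. Its constant-advantage barriers assume that a label can be predicted from a single encoded instance. We assume accuracy only on plain data and obtain reconstruction. The attacks in [3, 4] concern particular encoders.

Maeng et al. [5] and Hwang, Li and Maeng [6] lower-bound the reconstruction error of a given encoder using Fisher information. Our results go in the opposite direction, and limit what any such guarantee can deliver at a given accuracy. Xiao, Suh and Devadas [7] rule out worst-case cryptographic security for learnable encodings and prove privacy bounds for noisy ones. Dagan and Feldman [11] prove lower bounds for non-interactive learning under local differential privacy or limited communication. We assume neither.

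Work on memorization shows that accurate models for certain tasks contain much information about their training data [8, 9]. Levi and Dagan [10] obtain efficient reconstruction in stochastic convex optimization, on a structured distribution designed by the adversary. Those results apply even to a trusted curator. Ours need locality, but the adversary does not choose the distribution.

We build on several known ideas:

- Combining a real message with simulated ones is the residual-function attack [12], also discussed in [1].
- Lemma 3 is a version of the fingerprinting, or score, identity [13, 14].
- Lemma 1 follows Goldreich and Levin [15], and uses Rackoff's idea of guessing a few inner products. Related query algorithms in Gaussian space appear in [16, 17].
- Lemma 2 combines Clarkson–Shor sampling [18] with Nazarov's inequality [19].
- The learner in Theorem 3 uses Gaussian localization [20]. Its rate is essentially known from probit regression [21], and we include a proof for completeness.

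## 2 Reconstruction from Instance Encodings: Definitions

### 2.1 Learning with Local Encodings

**Notation.** Let $\mathcal D$ be a distribution on the unit sphere of $\mathbb R^d$, and let $c_w(x)=\operatorname{sign}\langle w,x\rangle$. We write $\gamma$ for the standard Gaussian density in any dimension, $\Phi$ for the Gaussian distribution function, and $\gamma_\sigma$ for the density of $N(0,\sigma^2)$. Put

$$M=nd/\varepsilon,\qquad \ell=\lceil100\log_2M\rceil .$$

The letter $C$ denotes absolute constants. Throughout, $\varepsilon$ is below a small absolute constant, so $M$ and $\ell$ are large.

**Definition 1 (local protocol).** An *$r$-local protocol* consists of randomized encoders $E_1,\dots,E_m$ and a learner $L$, all using independent coins. Party $j$ holds a set $S_j$ of $r$ labeled examples and publishes $z_j\leftarrow E_j(S_j)$. The learner outputs a hypothesis $h\leftarrow L(z_1,\dots,z_m)$ from the sphere to $[-1,1]$.

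This is the partition form of locality mentioned in [1]. The hypothesis need not be a halfspace. A randomized classifier, such as one that first encodes its test input, is represented by its mean.

**Definition 2 (error).** Let $\operatorname{err}(h,w)=\frac12\mathbb E_{x\sim\mathcal D}|h(x)-c_w(x)|$. The protocol has *error $\varepsilon$* if $\mathbb E[\operatorname{err}(h,w)^2]\le\varepsilon^2$. Here $w\sim N(0,I)$, and the $n$ instances are drawn independently from $\mathcal D$ and labeled by $c_w$.

If a protocol has risk at most $\varepsilon'$ with probability $1-\delta$ on a class containing these halfspaces, then it has error $\sqrt{\varepsilon'^2+\delta}$.

**Definition 3 (effective dimension).** With $p=\log_2(1/\varepsilon)$, let

$$\Delta=\Big(\sup_{|v|=1}\mathbb E_{x\sim\mathcal D}|\langle v,x\rangle|^p\Big)^{-2/p}.$$

Always $1\le\Delta\le d$. The Gaussian and Khintchine moment bounds give $\Delta\ge d/p$ for the uniform distributions on the sphere and on $\{\pm d^{-1/2}\}^d$.

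### 2.2 Threat Model

**Definition 4 (reconstruction).** The adversary receives the problem parameters, the messages and $w$. It has oracle access to $\mathcal D$, the encoders, the learner and the resulting hypotheses. It *$\rho$-reconstructs* if it outputs a vector $\hat x$ with $|\hat x-x_i|\le\rho$ for some training instance $x_i$.

This is the instance-recovery goal of [1] in the Euclidean metric. Oracle calls, real arithmetic and Gaussian samples have unit cost. The instances are independent of $w$, so $w$ alone is of no help. On the sphere, a guess made without the messages $1$-reconstructs with probability at most $ne^{-\Omega(d)}$.

**Keys.** Public data and keys may be hard-wired into the protocol. A secret key is also covered if the adversary can query the keyed encoders, as in the chosen-instance model of [3]. We exclude shared randomness that the adversary cannot use even through an oracle. With such randomness, one message per party suffices to emulate a trusted curator [23].

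## 3 Barriers to Preventing Reconstruction

We now state the results formally. The proofs are in Appendix A.

**Theorem 4 (formal version of Theorem 1).** *Let an $r$-local protocol have error $\varepsilon$ under $\mathcal D$. If $r>1$, assume that independent $x,x'\sim\mathcal D$ satisfy*

$$\Pr[\,|\langle x,x'\rangle|>0.99\,]\le M^{-100}.\tag{1}$$

*For a large absolute constant $C_0$, put*

$$\rho=C_0\,\ell^5\,\frac{rn\varepsilon^2}{\Delta}.$$

*There is an adversary that runs in time $M^{O(1)}$ and $\rho$-reconstructs with probability at least $M^{-O(1)}$. For $r=1$, it does not use $w$.*

**Discussion.** The exponents are absolute and do not depend on $r$. Condition (1) holds on the sphere and the hypercube once $d\ge C\ell$. For $r=1$ there is no condition at all: on every distribution, an error well below $1/\sqrt n$ implies reconstruction.

Inverse-polynomial success already violates one-wayness. The next theorem gives a success rate that depends on the dimension only through logarithms.

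**Theorem 5 (formal version of Theorem 2).** *Let $\mathcal D$ be uniform on the sphere, with $d\ge C\ell$. Let an $r$-local protocol have error $\varepsilon$ with $n\le Kd/\varepsilon$, where $K\ge1$. Put $\Lambda=rK\ell$.*

*There is an $M^{O(1)}$-time algorithm that receives a uniformly random index $j$, the message $z_j$, and also $w$ if $r>1$. It outputs one vector. With probability at least $\Lambda^{-400}$, this vector is within $\varepsilon\Lambda^{400}$ of an instance in $S_j$.*

**Theorem 6 (formal version of Theorem 3).** *Let $\mathcal D$ be uniform on the sphere and let $\varepsilon\le\rho\le1/10$. Adding Gaussian noise gives a polynomial-time $1$-local protocol with error $\varepsilon$ and*

$$n=O\big((d+\log(1/\varepsilon))\,\rho/\varepsilon^2\big).$$

*Every adversary $\rho$-reconstructs with probability at most $3ne^{-\Omega(d)}$.*

Theorems 4 and 6 together determine the cost of preventing reconstruction.

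**Corollary 7.** *Let $d\to\infty$, with $1/\varepsilon\le d^{O(1)}$, $r\le(\log d)^{O(1)}$ and $\varepsilon\le\rho\le1/10$. Consider $r$-local protocols with polynomially many examples and error $\varepsilon$ on the sphere. The least $n$ for which such a protocol can hold every polynomial-time adversary to $\rho$-reconstruction probability $d^{-\omega(1)}$ is*

$$\tilde\Theta(\rho d/\varepsilon^2).$$

**Discussion.** For constant $\rho$, the dependence on accuracy changes from $1/\varepsilon$ to $1/\varepsilon^2$.

The results have two limitations. First, the exponents are large and unoptimized, so the attacks are asymptotic proofs of insecurity and not practical tools. Second, $r$ counts all examples that a party encodes jointly. A party that mixes overlapping pairs from a large dataset has large $r$, and our bounds say nothing once $r$ reaches about $1/\varepsilon$.

## 4 An Attack on Every Local Encoding

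### 4.1 Attack Overview

Summarize a hypothesis by its Chow vector $A(h)=\mathbb E_{x\sim\mathcal D}[h(x)x]$. Accuracy forces an example $(x,y)$ on the decision boundary to pull $A(h)$ in the direction $yx$, by about $1/n$ on average. Accuracy also limits the variance of $A(h)$ to $O(\varepsilon^2/\Delta)$.

If the pull persisted up to margin $\rho$, then about $n\rho$ examples would each add $1/n^2$ to this variance. So the pull must fade by margin $O(n\varepsilon^2/\Delta)$. As a function of the concept, the influence of a message therefore changes sharply near the hyperplane $x^\perp$. This creates a large Fourier coefficient at a high frequency parallel to $x$.

The attack has four stages:

1. Turn a message into an oracle for its influence.
2. Restrict the oracle to a window that isolates one example.
3. Sample a high frequency and normalize it.
4. For Theorem 5, discard false candidates.

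### 4.2 Building the Influence Oracle

**Inputs:** An index $j$, a message $z$, a query $v\in\mathbb R^d$ and a noise level $\sigma\ge0$.

**Outputs:** A random vector of norm at most $2$. We call its mean $g_j(z,v)$.

**Method:** Simulate the protocol twice on independent fresh data. Label each instance by $\operatorname{sign}(\langle v,x\rangle+\sigma\zeta)$, with a fresh $\zeta\sim N(0,1)$. In the first run, replace the $j$th message by $z$. Let $h$ and $h'$ be the two hypotheses. Draw $x\sim\mathcal D$ and output $(h(x)-h'(x))x$.

### 4.3 Choosing a Window

**Inputs:** The target $w$ and a radius $R\in(0,1]$.

**Outputs:** A center $b$. All later queries have the form $b+Ra$.

**Method:** Set $b=(1-R^2)w+R\sqrt{1-R^2}\,N$, with $N\sim N(0,I)$. Then $w=b+Ra$, where $a\sim N(0,I)$ is independent of $b$. When $r=1$ we always take $R=1$, so $b=0$ and $w$ is not needed.

### 4.4 Sampling a Frequency

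For a function $g$ on $\mathbb R^d$, write $\hat g(\xi)=\mathbb E_{a\sim N(0,I)}[g(a)e^{-\mathrm i\langle\xi,a\rangle}]$. An *unbiased oracle* for $g$ returns, on query $a$, an independent value in $[-1,1]$ with mean $g(a)$.

**Inputs:** An unbiased oracle for $g:\mathbb R^d\to[-1,1]$, and $B\ge\max(d,2)$.

**Outputs:** A vector $\hat\xi$.

**Method:** Let $\bar g(v)=\mathbb E\,g(v+\delta N)$, where $\delta=1/(4B^3)$, and let $q=\lceil300\ln B\rceil$. Draw $a\sim N(0,I)$, a $d\times q$ matrix $Z$ with independent $N(0,1/q)$ entries, and a uniform $\theta\in[0,2\pi)^q$. For $s\in\{\pm1\}^q$, put $v_s=(a+Zs)/\sqrt2$. Estimate

$$F=\operatorname{avg}_s\ \bar g(v_s)e^{-\mathrm i\langle\theta,s\rangle},\qquad G=\operatorname{avg}_s\ \nabla\bar g(v_s)e^{-\mathrm i\langle\theta,s\rangle},$$

and output $\hat\xi=\operatorname{Im}(G/F)$.

**Lemma 1.** *This procedure takes time $B^{O(1)}$. If $|\xi|\le B$ and $|\hat g(\xi)|\ge1/B$, then $|\hat\xi-\xi|\le C\sqrt{\log B}$ with probability at least $B^{-C}$.*

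The error has no factor of $\sqrt d$, which is essential for the tightness of Theorem 4.

**The attack for Theorem 4.** Take $\sigma=M^{-2}$. Choose a party $j$, a level $k\in\{0,\dots,\ell\}$ and a coordinate, all at random. Use a window of radius $2^{-k}$ if $r>1$. Run the procedure with $B=M^{20}$ on the chosen coordinate of $a\mapsto g_j(z_j,b+Ra)/2$. Output $\hat\xi/|\hat\xi|$.

### 4.5 Discarding False Candidates

The learner may behave arbitrarily on concepts that contradict the hidden example, and this can create false frequencies. For a true example, however, the influence is often large near its hyperplane and is small on most of one side. We show that few well-separated hyperplanes can have both properties.

**Inputs:** An unbiased oracle for $f:\mathbb R^d\to[0,1]$, and parameters $\ell^{10}\le P\le M$ and $1/M\le\delta\le1$. Let $\nu$ be the measure $f(a)\gamma(a)\,da$.

**Outputs:** One unit vector.

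**Method:**

1. Run the procedure of Section 4.4 on $f$ a total of $M^C$ times, with $B=M^{20}$. Normalize the outputs.
2. Pair each resulting $v$ with every multiple $t$ of $\delta$ in $[-\ell,\ell]$. With $\eta=4\ell^3P^2\delta$, define
$$T=\{a:|\langle a,v\rangle-t|\le\eta\},\qquad H=\{a:\langle a,v\rangle-t>\eta\}.$$
3. Estimate $\nu(T)$ and $\nu(H)$ to within $\delta/(10P)$. Keep the pair if the first estimate is at least $0.7\delta/P$ and the second is at most $1.5P\delta$.
4. Greedily choose a maximal family of kept pairs whose directions satisfy $|v\pm v'|>P^{12}\delta$. Output a random direction from this family, with a random sign.

**Lemma 2.** *Suppose a unit vector $u$ and a real $t_0$ satisfy*

$$\nu(t_0\le\langle a,u\rangle\le t_0+\delta)\ge\delta/P,\qquad \nu(\langle a,u\rangle\ge t_0)\le P\delta.\tag{2}$$

*The procedure takes time $M^{O(1)}$. With probability at least $P^{-7}$, its output is within $P^{13}\delta$ of $u$. The same holds for $-u$.*

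**The attack for Theorem 5.** Take $\sigma=0$, and use a window of radius $\Lambda^{-10}$ if $r>1$. On query $v$, estimate $n|g_j(z_j,v)|$ to within $1/32$, with failure probability at most $M^{-50}$. Accept if the estimate is at least $3/32$. Let $f_j(v)$ be the acceptance probability. Run the procedure above on $a\mapsto f_j(b+Ra)$, with $P=\Lambda^{30}$ and $\delta=\varepsilon\Lambda^4$.

## 5 Conclusion

Carlini et al. left open whether a useful instance encoding can resist reconstruction. For halfspaces on the sphere and polylogarithmic locality, it can do so only at essentially the cost of adding noise. The attack extends to general data distributions and uses the protocol as a black box, so a more intricate encoder does not avoid it.

The main remaining question is whether the factor $r$ in Theorem 4 is necessary. We do not know whether parties that jointly encode more than $1/\varepsilon$ examples can match the accuracy of raw data while hiding every example.

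## References

1. N. Carlini, S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, S. Song, A. Thakurta, F. Tramèr. Is private learning possible with instance encoding? arXiv:2011.05315.
2. Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: Instance-hiding schemes for private distributed learning. ICML 2020.
3. N. Carlini, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, F. Tramèr. NeuraCrypt is not private. arXiv:2108.07256.
4. S. Chen, X. Li, Z. Song, D. Zhuo. On InstaHide, phase retrieval, and sparse matrix factorization. ICLR 2021.
5. K. Maeng, C. Guo, S. Kariyappa, G. E. Suh. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. arXiv:2305.04146.
6. S. Hwang, Y. Li, K. Maeng. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382.
7. H. Xiao, G. E. Suh, S. Devadas. Formal privacy proof of data encoding: The possibility and impossibility of learnable encryption. CCS 2024.
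8. G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
9. V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
10. A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.
11. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
12. S. Halevi, Y. Lindell, B. Pinkas. Secure computation on the web: Computing without simultaneous interaction. CRYPTO 2011.
13. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
14. T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
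15. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
16. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
17. A. Liu. Provably extracting the features from a general superposition. arXiv:2512.15987.
18. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. Discrete & Computational Geometry, 1989.
19. V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696.
20. I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
21. F. Kuchelmeister, S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv preprint, 2023.
22. P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. IEEE Transactions on Neural Networks, 1995. Matching upper bound in Information Processing Letters, 2003.
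23. U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. STOC 1994.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

We call a quantity *negligible* if it is $O(M^{-20})$. For a function $\psi$ on $\mathbb R$, we write $\tilde\psi(\omega)=\int\psi(t)e^{-\mathrm i\omega t}dt$. We use standard concentration bounds for Gaussian vectors and the sphere [24].

### A.1 Proof of Lemma 1

Translating the function $\gamma(a)e^{-\mathrm i\langle\xi,a\rangle}$ by $v$ changes it by at most $(1+|\xi|)|v|$ in $L^1$. So smoothing changes $\hat g(\xi)$ by at most $2B\delta\sqrt d\le1/(2B)$. Also $\nabla\bar g(v)=\mathbb E[g(v+\delta N)N]/\delta$ has norm at most $4B^3$.

Put $f(v)=\bar g(v)e^{-\mathrm i\langle\xi,v\rangle}$, and let $W_j$ be the squared norm of its degree-$j$ Hermite component. Then

$$W_0\ge\frac1{4B^2},\qquad\sum_jjW_j=\mathbb E|\nabla f|^2\le25B^6 .$$

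The vector $\eta=Z^\top\xi/\sqrt2-\theta$ is uniform modulo $2\pi$ and independent of $(a,Z)$. Up to a common factor of modulus one, $F=F_0$ and $G=\mathrm i\xi F_0+H$, where

$$F_0=\operatorname{avg}_sf(v_s)e^{\mathrm i\langle\eta,s\rangle},\qquad H=\operatorname{avg}_s\nabla f(v_s)e^{\mathrm i\langle\eta,s\rangle}.$$

Hence $|\operatorname{Im}(G/F)-\xi|\le|H|/|F_0|$. With probability $(4\pi)^{-q}$, all coordinates of $\eta$ lie in $[-1/4,1/4]$. Fix such an $\eta$.

The vectors $v_s$ and $v_{s'}$ are standard Gaussians with correlation $\kappa=(1+\langle s,s'\rangle/q)/2\in[0,1]$. Therefore

$$\mathbb E|F_0|^2=\sum_jW_j\lambda_j,\qquad\mathbb E|H|^2=\sum_{j\ge1}jW_j\lambda_{j-1},\qquad\lambda_j=\operatorname{avg}_{s,s'}\kappa^je^{\mathrm i\langle\eta,s-s'\rangle}.$$

The coefficients $\lambda_j$ have three properties.

- For each $l$, $\operatorname{avg}_{s,s'}\langle s,s'\rangle^le^{\mathrm i\langle\eta,s-s'\rangle}=|\operatorname{avg}_se^{\mathrm i\langle\eta,s\rangle}s^{\otimes l}|^2\ge0$. Expanding $\kappa^j$ gives $\lambda_j\ge\lambda_{j-1}/2\ge0$.
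- We have $\lambda_0=\prod_l\cos^2\eta_l\ge e^{-q/15}$.
- For $j\ge q$, Hoeffding's inequality gives $\lambda_j\le e^{-q/8}+(3/4)^q\le2e^{-q/8}$.

So $\mathbb E|F_0|^2\ge\mu:=e^{-q/15}/(4B^2)$. By the choice of $q$,

$$\mathbb E|H|^2\le2q\,\mathbb E|F_0|^2+50B^6e^{-q/8}\le3q\,\mathbb E|F_0|^2 .$$

The variable $|F_0|^2-|H|^2/(6q)$ is at most $1$ and has mean at least $\mu/2$. It is therefore at least $\mu/4$ with probability at least $\mu/4$. On that event, $|H|/|F_0|\le\sqrt{6q}$ and $|F|\ge B^{-C}$.

There are $2^q=B^{O(1)}$ points $v_s$. By Chebyshev's inequality, $B^{O(1)}$ oracle calls then estimate $G/F$ to within $1$, with probability at least $1/2$. ∎

### A.2 Proof of Lemma 2

We first define a kernel that is also used in Section A.4. With $P_j$ the Legendre polynomials, let $\varphi(t)=\sum_{j<\ell}(2j+1)P_j(1-2t)$ on $[0,1]$, and let $\varphi=0$ elsewhere. By orthogonality, integrating a polynomial of degree less than $\ell$ against $\varphi$ returns its value at $0$. The rescaled kernel $\varphi_s(t)=\varphi(t/s)/s$ satisfies

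$$\|\varphi_s\|_1\le\ell,\qquad\|\varphi_s\|_2^2=\ell^2/s,\qquad\|\varphi_s\|_\infty\le\ell^2/s .\tag{3}$$

Taylor's theorem gives

$$|\tilde\varphi_s(\omega)-1|\le\ell\,\frac{(s|\omega|)^\ell}{\ell!}\le2^{-\ell}\qquad\text{for }|\omega|\le\frac{\ell}{10s}.\tag{4}$$

**The list contains a good direction.** Let $\bar f$ be the density of $\langle a,u\rangle-t_0$ under $\nu$. Its $L^1$ and $L^2$ norms are at most $1$, and its Fourier transform has modulus $|\hat f(\omega u)|$. Put

$$s=2\ell^2P^2\delta,\qquad\kappa=\mathbf 1_{[0,\delta]}/\delta,\qquad\chi=\kappa-\kappa*\varphi_s .$$

Since $\kappa*\varphi_s$ is supported on $[0,\infty)$, (2) and (3) give

$$\int\chi\bar f\ge\frac1P-\frac{\ell^2P\delta}{s}\ge\frac1{2M}.$$

Apply Plancherel's identity, noting that $|\tilde\chi(\omega)|\le2\ell\min(1,2/(\delta|\omega|))$. Frequencies below $\ell/(10s)$ contribute negligibly, by (4). Frequencies above $M^8$ contribute $O(\ell M^{-3})$, by Cauchy–Schwarz. So $|\hat f(\omega u)|\ge M^{-10}$ for some $\omega\in[\ell/(10s),M^8]$.

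By Lemma 1, with probability at least $0.9$ the list contains a unit vector $u^*$ with $|u^*-u|\le C\sqrt\ell/\omega\le s$.

**The good direction is kept.** By (2), $|t_0|\le\ell$. Let $t^*$ be a grid point within $\delta$ of $t_0$. Outside a set of negligible Gaussian measure, $|\langle a,u^*-u\rangle|\le\ell s=\eta/2$. Up to this set, the slab $T$ of $(u^*,t^*)$ contains the slab in (2), and its halfspace $H$ lies inside the halfspace in (2).

With $M^{O(1)}$ samples, all estimates are accurate with probability at least $0.9$. In that case $(u^*,t^*)$ is kept, and every kept pair satisfies

$$\nu(T)\ge\delta/(2P),\qquad\nu(H)\le2P\delta .$$

**The family is small.** We use Nazarov's inequality [19]. For unit vectors $v_1,\dots,v_k$, reals $t_l$ and $a\sim N(0,I)$, it states that

$$\Pr\Big[\big|\max_l(\langle a,v_l\rangle-t_l)\big|\le\eta\Big]\le2\eta\big(\sqrt{2\ln k}+2\big).$$

Suppose the family contains $k=\lceil P^6\rceil$ pairs. Any two of their slabs intersect in Gaussian measure at most $C\eta^2/(P^{12}\delta)\le\delta/(4Pk)$. So the union of the slabs has $\nu$-measure at least $k\delta/(4P)$.

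By Markov's inequality, the points lying in more than $16P^2$ of the halfspaces have $\nu$-measure at most $k\delta/(8P)$. Remove them from the union. The remaining set $W$ has Gaussian measure at least $k\delta/(8P)$.

Select each pair independently with probability $1/(32P^2)$. Fix $a\in W$. With probability at least $1/(64P^2)$, we select a slab containing $a$ and no halfspace containing $a$. The maximum of $\langle a,v\rangle-t$ over the selected pairs then lies in $[-\eta,\eta]$. Nazarov's inequality gives

$$\frac{k\delta}{512P^3}\le2\eta\big(\sqrt{2\ln k}+2\big)\le C\ell^4P^2\delta .$$

This contradicts $k\ge P^6$, because $P\ge\ell^{10}$.

By maximality, some member of the family is within $P^{12}\delta$ of $u^*$ or $-u^*$. We choose it with the correct sign with probability at least $1/(2P^6)$. The output distribution is symmetric, so the claim also holds for $-u$. ∎

### A.3 Accuracy Forces Influence at the Boundary

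In the *$\sigma$-experiment*, $w\sim N(0,I)$ and the labels are $y_i=\operatorname{sign}(\langle w,x_i\rangle+\sigma\zeta_i)$, with independent $\zeta_i\sim N(0,1)$. The real experiment has $\sigma=0$. Let $h$ be the resulting hypothesis, and let $h'$ come from an independent run with the same $w$. Put

$$u_i=y_ix_i,\qquad t_i=\langle w,u_i\rangle,\qquad U=A(h)-A(h'),\qquad\beta=8\varepsilon/\sqrt\Delta .$$

For any window center $b$, we have $\mathbb E[U\mid w,b,S_j,z_j]=g_j(z_j,w)$. For $\sigma>0$ and a function $\psi$, define the weight

$$\alpha_i(\psi)=\psi(t_i)/\Phi(t_i/\sigma).$$

The denominator is the probability of the label $y_i$ given $(w,x_i)$.

**Lemma 3.** *For $0\le\sigma\le M^{-2}$:*

*(a) $\sum_j\mathbb E|g_j(z_j,w)|^2\le\mathbb E|U|^2\le\beta^2$.*

*(b) If $\sigma>0$, then $\sum_i\mathbb E[\alpha_i(\gamma_\sigma)\langle u_i,U\rangle]\ge1/2$.*

*Proof.* The noise changes some label of a run with probability at most $n\sigma\le\varepsilon^2$. Hence $\mathbb E\operatorname{err}^2\le2\varepsilon^2$.

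(a) Hölder's inequality gives $|A(h)-A(c_w)|\le2\operatorname{err}^{1-1/p}/\sqrt\Delta$. By Jensen's inequality and $\varepsilon^{-2/p}=4$, this has second moment at most $32\varepsilon^2/\Delta$. The two runs are independent and identically distributed given $w$, so $\mathbb E|U|^2\le\beta^2$.

Given $w$, the vectors $g_j(z_j,w)$ are independent and centered. They are projections of $U$ onto orthogonal subspaces, so Bessel's inequality gives the first bound.

(b) Let $\mu(w)=\mathbb E[A(h)\mid w]$. Differentiating the likelihood $\prod_i\Phi(t_i/\sigma)$ gives

$$\operatorname{div}\mu(w)=\sum_i\mathbb E[\alpha_i(\gamma_\sigma)\langle u_i,A(h)\rangle\mid w].$$

Since $\gamma_\sigma$ is even, $\mathbb E[\alpha_i(\gamma_\sigma)u_i\mid w]=0$. We may therefore replace $A(h)$ by $U$. Gaussian integration by parts and Cauchy–Schwarz, with a fresh $x\sim\mathcal D$, give

$$\mathbb E\operatorname{div}\mu(w)=\mathbb E[h(x)\langle w,x\rangle]\ge\sqrt{2/\pi}-\big(\mathbb E(h(x)-c_w(x))^2\big)^{1/2}\ge\sqrt{2/\pi}-\sqrt{6\varepsilon}\ge\tfrac12 .\qquad∎$$

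If each vector $V_j$ is a function of $(w,b,S_j,z_j)$, then part (a) and Cauchy–Schwarz give

$$\Big|\sum_j\mathbb E\langle V_j,U\rangle\Big|\le\beta\Big(\sum_j\mathbb E|V_j|^2\Big)^{1/2}.\tag{5}$$

### A.4 Proof of Theorem 4

We may assume $\rho\le2$. Steps 1–3 take place in the $\sigma$-experiment with $\sigma=M^{-2}\le\rho$. Step 4 returns to the real experiment.

**Step 1: Split the boundary weight into scales.** Let $s_k=\rho2^{-k}$, and let $k^*$ be the last index with $s_{k^*}\ge\sigma$. Then $k^*+2\le\ell$. Put $\psi_k=\gamma_\sigma*\varphi_{s_k}$ for $k\le k^*$, and $\psi_{k^*+1}=\gamma_\sigma$. With $\chi_k=\psi_{k+1}-\psi_k$, we have

$$\gamma_\sigma=\psi_0+\sum_{k=0}^{k^*}\chi_k .\tag{6}$$

Write $Q(\psi)=\int\psi(t)^2/\Phi(t/\sigma)\,dt$. Summing over the label shows that $\mathbb E\alpha_i(\psi)^2\le Q(\psi)$.

Because $\varphi_s$ is supported on $[0,\infty)$, Cauchy–Schwarz gives $\psi_k(t)^2\le(\gamma_\sigma*\varphi_{s_k}^2)(t)\,\Phi(t/\sigma)$ for $k\le k^*$. Also $Q(\gamma_\sigma)\le C/\sigma$. Hence

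$$Q(\psi_0)\le\ell^2/\rho,\qquad Q(\chi_k)\le C\ell^2/s_k .$$

Each kernel $\psi$ on the right of (6) has $\|\psi\|_1\le2\ell$ and $\|\psi\|_\infty\le\ell/\sigma$. It also satisfies $|\alpha_i(\psi)|\le C\ell^2(1+|\zeta_i|)/\sigma$. This follows from (3), from $t_i\ge-\sigma|\zeta_i|$, and from $\gamma(t)/\Phi(t)\le1+\max(0,-t)$. So events of probability $O(M^{-100})$ contribute negligibly to the second moments below.

**Step 2: Remove the coarsest scale and the crowded examples.** At level $k$, take a window of radius $R=2^{-k}$, or $R=1$ if $r=1$. Then $\sigma\le2R$. Call example $i$ *crowded* if $\langle b,u_{i'}\rangle<\ell R$ for another example $i'$ of the same party. This forces $|\langle w,x_{i'}\rangle|\le2\ell R$, unless $|\langle a,x_{i'}\rangle|>\ell$ or $|\zeta_{i'}|>\ell$. These exceptions have probability $e^{-\Omega(\ell^2)}$.

When $|\langle x_i,x_{i'}\rangle|\le0.99$, the pair $(\langle w,x_i\rangle,\langle w,x_{i'}\rangle)$ has density at most $C$. Summing over labels and using (1), we get, up to negligible terms,

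$$\mathbb E|\alpha_i(\psi)\alpha_{i'}(\psi)|\le C\ell^2,\qquad\mathbb E\big[\alpha_i(\psi)^2\,\mathbf 1(|\langle w,x_{i'}\rangle|\le2\ell R)\big]\le C\ell R\,Q(\psi).$$

It follows that each of the vectors

$$\sum_{i\in S_j}\alpha_i(\psi_0)u_i\qquad\text{and}\qquad\sum_{i\in S_j\ \text{crowded}}\alpha_i(\chi_k)u_i$$

has second moment at most $Cr^2\ell^3/\rho$. For $r=1$ there are no pairs and no crowded examples, so (1) is not needed.

Substitute (6) into Lemma 3(b). By (5), the terms just considered contribute at most $C\ell\beta\sqrt{nr\ell^3/\rho}$ in total. This is at most $1/4$ when $C_0$ is large. So there are a level $k$ and an example $i$, held by a party $j$, with

$$\mathbb E\big[\mathbf 1(i\text{ uncrowded})\,\alpha_i(\chi_k)\langle u_i,g_j(z_j,w)\rangle\big]\ge\frac1{4n\ell}\ge M^{-2}.\tag{7}$$

**Step 3: Find a high frequency.** Given $(b,S_j,z_j)$, the vector $a$ has density

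$$\frac1{\pi_\sigma}\,\gamma(a)\prod_{i'\in S_j}\Phi(t_{i'}/\sigma),\qquad t_{i'}=\langle b+Ra,u_{i'}\rangle .$$

Here $\pi_\sigma$ is the probability of the party's labels given $b$ and its instances.

Let $\mathcal E$ be the event that $i$ is uncrowded and $\pi_\sigma\ge M^{-10}$. Given $b$ and the instances, at most two labelings leave $i$ uncrowded. So restricting (7) to $\mathcal E$ discards an event of probability at most $2M^{-10}$. By Cauchy–Schwarz, that event contributes $O(\ell M^{-4})$. Writing $G(a)=g_j(z_j,b+Ra)$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal E}|I|]\ge M^{-13},\qquad I=\int\chi_k(t_i)\,\langle u_i,G(a)\rangle\prod_{i'\in S_j\setminus\{i\}}\Phi(t_{i'}/\sigma)\,\gamma(a)\,da .$$

On $\mathcal E$, the product differs from $1$ by at most $r\Phi(-\ell/3)$ on Gaussian average. We may drop it at negligible cost. Fourier inversion of $\chi_k$ then gives

$$|I|\le\int|\tilde\chi_k(\omega)|\,|\hat G(\omega Rx_i)|\,d\omega+O(M^{-20}).$$

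Here we used $|\hat G(\xi)|=|\hat G(-\xi)|$, which holds because $G$ is real.

We have $|\tilde\chi_k(\omega)|\le2\ell e^{-\sigma^2\omega^2/2}$. So $\int|\tilde\chi_k|\le M^3$, and frequencies above $\ell/\sigma$ contribute negligibly. Frequencies below $\ell/(10s_k)$ contribute negligibly by (4). Since $R/s_k\ge1/\rho$,

$$|I|\le M^3\Gamma+O(M^{-20}),\qquad\Gamma=\max_{\ell/(10\rho)\le\tau\le M^3}|\hat G(\tau x_i)|\le2 .$$

Therefore the event $\mathcal E'=\mathcal E\cap\{\Gamma\ge M^{-18}\}$ has probability at least $M^{-18}$.

**Step 4: Return to clean labels.** The event $\mathcal E'$ depends only on $(b,S_j,z_j)$. The law of this triple in the real experiment has density $\pi_0/\pi_\sigma\ge\pi_0$ with respect to its law in the $\sigma$-experiment. On $\mathcal E$,

$$M^{-10}\le\pi_\sigma\le\Phi\big(\langle b,u_i\rangle/\sqrt{R^2+\sigma^2}\big),$$

so $\langle b,u_i\rangle\ge-3R\sqrt{20\ln M}$. As $i$ is uncrowded,

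$$\pi_0\ge\Phi(-3\sqrt{20\ln M})-r\Phi(-\ell)\ge M^{-92}.$$

Thus $\mathcal E'$ has probability at least $M^{-110}$ in the real experiment.

On $\mathcal E'$, some coordinate of $G/2$ has a Fourier coefficient of modulus at least $M^{-20}$ at $\tau x_i$, where $\ell/(10\rho)\le\tau\le M^3$. The attack guesses $j$, $k$ and this coordinate with inverse-polynomial probability. By Lemma 1, with a further probability of at least $M^{-C}$,

$$\Big|\frac{\hat\xi}{|\hat\xi|}-x_i\Big|\le\frac{2|\hat\xi-\tau x_i|}{\tau}\le\frac{C\rho}{\sqrt\ell}\le\rho .\qquad∎$$

### A.5 Proof of Theorem 5

We may assume $\varepsilon\Lambda^{400}\le2$. We work with $\sigma=0$ and put $s=\varepsilon\Lambda^{-6}$. Since $\Delta\ge d/\ell$, we have $n\beta^2\le64K\ell\varepsilon$.

We first show that the influence at the boundary persists over a slab of width $s$.

**Lemma 4.** $\ \sum_i\mathbb E[\mathbf 1(t_i\le s)\langle u_i,U\rangle]\ge s/4$.

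*Proof.* For $t\ge0$, let $F_i(t)=2\gamma(t)\,\mathbb E[\langle u_i,U\rangle\mid t_i=t]$. Under this conditioning, $u_i$ and $y_i$ are uniform, and $w$ is $tu_i$ plus a standard Gaussian in $u_i^\perp$. The other examples are drawn given $w$.

Define $F_i^\sigma(t)$ for all real $t$ by the same recipe, with noisy labels on the other examples. Lemma 3(b) says that $\sum_i\int\gamma(t)F_i^\sigma(\sigma t)\,dt\ge1/2$. As $\sigma\to0$, the other labels converge almost surely. Dominated convergence gives $\sum_iF_i(0)\ge1/2$.

*Comparing $F_i(t)$ with $F_i(0)$.* Fix $i$ and $t\in[0,s]$. Let $X$ denote the $2n$ labeled examples of both runs, and let $l$ range over all of them except $i$. Given $X$, the vector $U$ is independent of $w$.

Draw $v=w+\lambda N$, where $\lambda=c\varepsilon/(K\ell)$ for a small constant $c$. Then $F_i(t)$ is the integral of $\mathbb E[\langle u_i,U\rangle\mid X]$ over $(X,v)$ and the hyperplane $\langle w,u_i\rangle=t$, against a fixed multiple of

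$$\gamma(w)\,\gamma\Big(\frac{v-w}\lambda\Big)\prod_l\mathbf 1(\langle w,u_l\rangle>0).\tag{8}$$

Let $J=\{l:|\langle v,x_l\rangle|\le2\ell\lambda\}$, and let $\Pi$ project onto the orthogonal complement of $\{x_l:l\in J\}$. Put $e=\Pi u_i/|\Pi u_i|^2$, or $e=u_i$ if $\Pi u_i=0$. The vector $e$ depends only on $(X,v)$, and $\langle e,u_i\rangle=1$. So translation by $te$ maps the hyperplane at level $0$ to the one at level $t$, preserving Lebesgue measure.

With $N=(v-w)/\lambda$, call $(X,v,w)$ *good* if

$$|\Pi u_i|\ge\tfrac12,\qquad|\langle w,e\rangle|\le\ell,\qquad|\langle N,e\rangle|\le\ell,\qquad|\langle N,x_l\rangle|\le\ell\ \text{ for all }l.$$

Suppose either endpoint of a translation is good. The margins with $l\in J$ do not change. All other margins exceed $\ell\lambda>2s$ in absolute value at that endpoint, so they keep their signs. The logarithm of the Gaussian factors in (8) changes by at most $C\ell s/\lambda\le1$.

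Bad points are rare under the conditioning on any level $t\in[0,s]$. Given $w$, we can write

$$u_i=\frac{tw}{|w|^2}+\sqrt{1-\frac{t^2}{|w|^2}}\;u',\tag{9}$$

where $u'$ is a uniform unit vector in $w^\perp$, independent of $N$ and $\Pi$. The following hold except with probability $e^{-\Omega(d)}$:

- The norms of $w$, $v$ and $N$ lie in $[\sqrt d/2,2\sqrt d]$.
- We have $|J|\le d/100$. Indeed, given $v$, its size is binomial with mean at most $Cn\ell\lambda\le d/200$.
- We have $|(I-\Pi)u'|\le1/4$, and hence $|\Pi u_i|\ge1/2$.

Given the norm bounds, each of $\langle\Pi w,u_i\rangle$, $\langle\Pi N,u_i\rangle$ and $\langle N,x_l\rangle$ exceeds $\ell/4$ in absolute value with probability $e^{-\Omega(\ell^2)}$. Since $d\ge C\ell$, a point is bad with probability at most $M^{-50}$. Therefore

$$|F_i(t)-F_i(0)|\le\frac{C\ell s}{\lambda}\,\gamma(t)\,\mathbb E\big[|\langle u_i,U\rangle|\ \big|\ t_i=t\big]+M^{-40}.$$

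*Summing the errors.* Let $\mathcal I=\{i\le n:t_i\le s\}$. Average over $t\in[0,s]$ and sum over $i$ to get

$$\frac1s\,\mathbb E\sum_{i\in\mathcal I}\langle u_i,U\rangle\ge\frac12-\frac{C\ell}{\lambda}\,\mathbb E\sum_{i\in\mathcal I}|\langle u_i,U\rangle|-M^{-39}.\tag{10}$$

The last sum is at most $|U|\,|\mathcal I|^{1/2}\|X_{\mathcal I}\|$, where $X_{\mathcal I}$ has rows $u_i$ for $i\in\mathcal I$.

A matrix with $k$ independent uniform unit rows in $\mathbb R^{d-1}$ has expected squared operator norm at most $C(1+k/d)$ [24]. Applying (9) to each row gives

$$\mathbb E\big[\|X_{\mathcal I}\|^2\mid w,\mathcal I\big]\le C\big(1+|\mathcal I|/d+|\mathcal I|s^2/|w|^2\big).$$

Given $w$, the size of $\mathcal I$ is binomial with mean at most $ns\sqrt d/|w|$. Since $ns\le d$ and $\mathbb E(\sqrt d/|w|)^4\le C$, we get $\mathbb E[|\mathcal I|\,\|X_{\mathcal I}\|^2]\le Cns$. The middle term of (10) is therefore at most

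$$\frac{C\ell}{\lambda}\,\beta\sqrt{ns}\le\frac{CK^{3/2}\ell^{5/2}}{\Lambda^3}\le\frac15 .\qquad∎$$

**The test accepts near the boundary.** Choose $i$ uniformly, and let $j$ be its party. Put $G=n|g_j(z_j,w)|$. Lemmas 3(a) and 4 give

$$\mathbb EG^2\le rn\beta^2\le64\Lambda\varepsilon,\qquad\mathbb E[\mathbf 1(t_i\le s)G]\ge s/4 .$$

Since $\Pr[t_i\le s]\le s$, values $G<1/8$ contribute at most $s/8$ to the second expectation. By Cauchy–Schwarz,

$$\Pr[t_i\le s,\ G\ge1/8]\ge\frac{s^2}{4096\Lambda\varepsilon}.$$

The test of Section 4.5 has $f_j(w)\ge1/2$ when $G\ge1/8$. It always has $f_j(w)\le256G^2+M^{-50}$. As $\Lambda$ is large,

$$\mathbb E[\mathbf 1(t_i\le s)f_j(w)]\ge2\varepsilon\Lambda^{-14},\qquad\mathbb Ef_j(w)\le\varepsilon\Lambda^2 .\tag{11}$$

**Passing to the window.** Let $\mathcal E$ be the event that $i$ is uncrowded and $\langle b,u_i\rangle\ge-R\sqrt{20\ln\Lambda}$. For $r=1$ it always holds.

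For $r>1$, the density bound from Step 2 of Section A.4 gives

$$\Pr[t_i\le s,\ i\text{ crowded}]\le Crs\ell R+O(M^{-20})\le Cs\Lambda^{-9}.$$

Given $t_i$, the variable $\langle b,u_i\rangle$ is Gaussian with nonnegative mean and variance at most $R^2$. So the second condition in $\mathcal E$ fails with conditional probability at most $\Lambda^{-10}$. Restricting the first bound in (11) to $\mathcal E$ therefore leaves at least $\varepsilon\Lambda^{-14}$.

Given $(i,b,S_j,z_j)$, the vector $a$ is a standard Gaussian conditioned on agreement with the party's labels. On $\mathcal E$, this conditioning event differs from $\{t_i\ge0\}$ by a set of negligible measure. Its measure is thus at least $\Lambda^{-11}$.

Let $\nu=f_j(b+Ra)\gamma(a)\,da$, and put

$$Y=\mathbf 1_{\mathcal E}\,\nu(0\le t_i\le s),\qquad V=\mathbf 1_{\mathcal E}\,\nu(t_i\ge0).$$

Then $\mathbb EY\ge\varepsilon\Lambda^{-25}$ and $\mathbb EV\le2\varepsilon\Lambda^2$. Also $Y\le s/R\le\delta=\varepsilon\Lambda^4$. Hence

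$$\Pr\Big[Y\ge\frac{\delta}{2\Lambda^{29}}\Big]\ge\frac1{2\Lambda^{29}},\qquad\Pr\big[V>8\delta\Lambda^{27}\big]\le\frac1{4\Lambda^{29}}.$$

So with probability at least $\Lambda^{-29}/4$, condition (2) holds with $u=u_i$, $t_0=-\langle b,u_i\rangle/R$ and $P=\Lambda^{30}$. Since $x_i=\pm u_i$, Lemma 2 gives distance at most $P^{13}\delta=\varepsilon\Lambda^{394}$, with overall probability at least $\Lambda^{-240}$. ∎

### A.6 Proof of Theorem 6

**Encoder.** Put $\tau=10\rho$. Given $(x,y)$, multiply $x$ by an independent $\chi_d$-distributed radius, obtaining $X\sim N(0,I)$. Publish $y$ and

$$\zeta=\frac{X+\tau N}{\sqrt{1+\tau^2}}.$$

Then $\zeta\sim N(0,I)$, and $X=(\zeta+\tau N')/\sqrt{1+\tau^2}$ for a standard Gaussian $N'$ independent of $\zeta$.

**Privacy.** Fix an example. Condition on $w$, its vector $\zeta$, all other messages and the adversary's coins. There remain two possible guesses, one for each value of $y$.

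Suppose a guess $\hat x$ is within $\rho$ of $x$, and $|X|\le2\sqrt d$. Then $X$ is within $2\rho\sqrt d$ of the line through $\hat x$. So the projection of $N'$ onto $\hat x^\perp$ lies in a fixed ball of radius $0.3\sqrt d$. This has probability $e^{-\Omega(d)}$, as does the event $|X|>2\sqrt d$. A union bound over both guesses and all examples proves the claim.

**Learner.** Normalize $w$ to unit length, and put $d'=d+\log(1/\varepsilon)$. Each label has the form $\operatorname{sign}(\langle w,\zeta\rangle+\tau\xi)$, with an independent $\xi\sim N(0,1)$. The mean of $y\zeta$ is $\sqrt{2/\pi}\,w/\sqrt{1+\tau^2}$. Thus $O(d')$ examples give a unit vector at angle at most $1$ from $w$, with probability at least $1-\varepsilon^3$.

Now suppose $v$ has angle $\theta\le b$ from $w$, where $\tau\le b\le1$. Write $w=v\cos\theta+e\sin\theta$, with $e$ a unit vector orthogonal to $v$. Take $n'\ge Cd'/b$ fresh examples, and keep each with probability

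$$\exp\big(-(b^{-2}-1)\langle v,\zeta\rangle^2/2\big).$$

An example is kept with overall probability $b$. Dividing the $v$-coordinate of a kept vector by $b$ gives a standard Gaussian $\zeta'$, and

$$\mathbb E[y\zeta']=\sqrt{\frac2\pi}\ \frac{bv\cos\theta+e\sin\theta}{\sqrt{b^2\cos^2\theta+\sin^2\theta+\tau^2}} .$$

The $v$-coordinate of this mean is at least $1/5$. Its orthogonal part divided by its $v$-coordinate equals $(e\tan\theta)/b$.

The vector $y\zeta'$ is subgaussian. So the kept examples estimate its mean to within $C\sqrt{d'/(bn')}$, with probability at least $1-\varepsilon^3$. We thereby estimate $v+e\tan\theta$, which is parallel to $w$, to within $C\sqrt{bd'/n'}$.

Run this step for $b=1,\frac12,\frac14,\dots$ while $b\ge\tau$, with $n'=Cd'/b$. Each round reduces the angle to at most $b/2$, and these rounds use $O(d'/\tau)$ examples in total. A final round with $b=\tau$ and $n'=Cd'\tau/\varepsilon^2$ gives angle at most $\varepsilon$. The corresponding halfspace has error at most $\varepsilon/\pi$.

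The total failure probability is at most $\varepsilon^2/2$, so $\mathbb E\operatorname{err}^2\le\varepsilon^2$. Since $\tau\ge\varepsilon$, the total number of examples is $O(d'\rho/\varepsilon^2)$. ∎
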